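# A Phase Transition in Gene Order Phylogeny

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when a logarithmic number of genes is enough to infer a phylogeny from gene orders. Genomes evolve by random inversions, transpositions and inverted transpositions. A fraction $\alpha>0$ of the events are inversions.

For $\alpha\le 0.653$ there is a sharp threshold at $\ln 2/(3-\alpha)$ events per gene per edge. Below it, a polynomial time algorithm recovers any tree on $n$ taxa from $O(\log n)$ genes. Above it, every method needs $n^{\Omega(1)}$ genes. For inversions alone, the polynomial lower bound holds above $1/2$.

The main tool is an entropy inequality for random rearrangements. It also gives their mixing time to first order.

## 1 Introduction

A *gene order* records the positions and directions of the genes on a chromosome. Large mutations cut the chromosome and rejoin the pieces. The reconstruction problem is to recover a tree on $n$ species from the orders of $N$ genes at its leaves.

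Adkins [Adk10] treats the adjacencies between consecutive genes as though they were independent characters. For random inversions, he recovers the tree from $O(\log n)$ genes when every edge has fewer than $0.003$ events per gene. For longer edges he uses $\mathrm{poly}(n)$ genes.

For truly independent characters, the limit is known. Logarithmic data stop being enough when a character is more likely to be erased on an edge than copied [MS04]. But a rearrangement does not simply erase adjacencies. It joins the loose ends to one another, so the new adjacencies are evidence about the old ones. This raises a question. *Is the character view ever optimal, in the sense that no method using whole genomes can handle longer edges?*

We show that it is optimal whenever the fraction of inversions is positive and at most 65%. This includes the model in which the three kinds of events are equally likely. For larger fractions we prove that polynomially many genes are needed beyond an explicit edge length, but we do not locate the transition exactly.

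In Section 4, we state the results. In Sections 5 and 6, we prove the lower bound. In Section 7, we give the algorithm.

## 2 Our Approach

The lower bound has two steps. First, a counting argument shows that distant leaves reveal only a small fraction of the $N\log N$ units of information in the root genome. Second, we show that a distribution with this little information loses it at least as fast as adjacencies are cut. Each level of the tree then multiplies the information by at most about twice the survival probability of an adjacency.

The second step is the harder one. The way in which loose ends are rejoined depends on the order of the whole chromosome. We show that this dependence is negligible.

The algorithm keeps an adjacency at a node if it is found nearby in both subtrees. It joins subtrees by counting agreements and conflicts among these adjacencies.

## 3 Definitions and Notation

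A gene has two *extremities*. A *genome* is a signed circular order of $N\ge3$ genes, up to rotation and reflection. We identify it with its set of $N$ *adjacencies*, which is a perfect matching of the extremities. Let $\pi$ be the uniform distribution on the $2^{N-1}(N-1)!$ genomes.

We use the generalized Nadeau-Taylor model [NT84, WW01]. Each event cuts distinct, uniformly random adjacencies.

- An *inversion* makes two cuts and reverses one segment.
- A *transposition* makes three cuts and exchanges two segments.
- An *inverted transposition* is a transposition that also reverses one of the three segments, chosen uniformly.

An event is an inversion with probability $\alpha\in(0,1]$. The other two types share the rest in any fixed ratio. Each type has a symmetric transition matrix. The adjacencies that an event cuts and creates form one alternating cycle.

Events arrive as a Poisson process of rate $N$, and $P_t$ is the transition matrix for time $t$. Each adjacency is cut at rate $b=3-\alpha$.

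The *model tree* $T$ has $n$ leaves and internal degree three. Its edge lengths lie in $[f,g]$, where $f>0$. One node receives a uniform genome, and the process runs along each edge for its length. We write $X_v$ for the genome at $v$.

**Definition 1.** Number the adjacencies of the starting genome by *slots* $1,\dots,N$. At each event, go around the alternating cycle in a random direction, and give each new adjacency the slot of the old adjacency before it.

Thus the events are hyperedges on the slots. They are independent on different edges of $T$, and their law is invariant under permutations of the slots.

We write $\mathrm{KL}$ for relative entropy and set $\mathrm{Ent}(\mu)=\mathrm{KL}(\mu\|\pi)$. Logarithms are natural. We often use the standard inequality
$$\mathbf E_PF\le \mathrm{KL}(P\|Q)+\log \mathbf E_Qe^F. \tag{1}$$
Constants $C$ may depend on the model and on parameters already fixed, but not on the number of genes or leaves. *With high probability* means with probability at least $1-Ce^{-N/C}$.

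**Lemma 1.** *Consider the hypergraph of events on a subtree of bounded size, labeled by their locations. The slots may also carry independent, identically distributed marks. Fix a property of a slot that depends only on a ball of bounded radius around it. For each $\xi>0$, the fraction of slots with the property is within $\xi$ of its mean with high probability.*

The proof is in Appendix A.1.

## 4 Phase Transition Theorems

Let
$$g_0=\frac{\ln2}{3-\alpha},\qquad g_1=\frac1{6-4\alpha}.$$
On an edge of length $g_0$, an adjacency survives with probability $1/2$. At length $g_1$, the hypergraph of events acquires a giant component.

**Theorem 1.** *If $g<g_0$, there are a constant $C$ and a polynomial time algorithm that recovers $T$ with high probability whenever $N\ge C\log n$.*

**Theorem 2.** *If $g>\max(g_0,g_1)$, there is a $c>0$ with the following property. If $n$ is a large power of two and $N\le n^c$, every method fails with probability at least $1/2$ on some tree whose edges all have length $g$.*

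**Corollary.** *If $0<\alpha\le \frac{6\ln2-3}{4\ln2-1}=0.6537\ldots$, the number of genes needed changes from $O(\log n)$ to $n^{\Omega(1)}$ exactly at $g=\ln2/(3-\alpha)$.*

This is the range in which $g_1\le g_0$. Theorem 2 rests on the following inequality.

**Theorem 3.** *For every $\epsilon\in(0,1)$ there are $\delta>0$ and $C$ such that, if $\mu\le N^{\delta N}\pi$ pointwise, then for all $t\ge0$,*
$$\mathrm{Ent}(\mu P_t)\le e^{-(b-\epsilon)t}\,\mathrm{Ent}(\mu)+C\log N.$$

## 5 Losing the Ancestral Genome

In this section, we prove Theorem 2, assuming Theorem 3. We work on a complete rooted binary tree of depth $L$. All edges have length $g>\max(g_0,g_1)$.

### 5.1 Live adjacencies

For partial matchings $x$ and $y$, let $c(x,y)$ be the number of alternating cycles in $x\cup y$. A common pair counts as a cycle. A cycle is *short* if it has at most $K$ pairs from each matching.

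**Definition 2.** We define the set $Z_v\subseteq X_v$ of *live* adjacencies from the leaves up. At depth $L$, all adjacencies are live. An adjacency of $X_u$ is live if it lies on a short cycle of $X_u\cup Z_v$ for some child $v$ of $u$.

**Lemma 2.** *For every $\delta>0$ there is an $L$ such that, for every fixed $K$, the root has more than $\delta N$ live adjacencies with probability $O(1/N)$.*

*Proof.* We first replace cycles by components. Let $S_v$ contain all slots at depth $L$. Put a slot in $S_u$ if, for some child $v$, its component in the hypergraph of the edge $uv$ has at most $K$ slots and lies in $S_v$.

As $N\to\infty$, the neighborhood of a slot converges to a Poisson branching process. On each edge of the tree, a slot lies on average in $c_2=2\alpha g$ pairs and $c_3=3(1-\alpha)g$ triples. Let $G(q)=\mathbf E[q^M;M<\infty]$, where $M$ is the component size on one edge. Then $a=G(q)$ satisfies
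$$a=q\exp\big(-c_2(1-a)-c_3(1-a^2)\big).$$
Also $G(1)<1$, because $c_2+2c_3>1$.

For every $K$, the limiting density of $S_v$ at height $t$ is at most $q_t$, where $q_0=1$ and $q_{t+1}=1-(1-G(q_t))^2$. This sequence decreases to a limit $q=a(2-a)$, with $a=G(q)<1$. If $a>0$, then
$$\int_0^1\frac{ds}{1+s(1-a)}=\frac{\ln(2-a)}{1-a}=c_2+c_3+c_3a.$$
The left side is convex in $a$. It is smaller than the right side at $a=0$, since $g>g_0$, and at $a=1$, since $g>g_1$. So there is no solution, and $q_t\to0$. Choose $L$ with $q_L<\delta/2$. By Lemma 1, $|S_{\rm root}|\le\delta N/2$ with high probability.

We now compare cycles with components. Along an edge $uv$, follow the cycles formed by $X_u$ and the current genome. An event whose cuts lie on distinct cycles merges them. A cycle built only by such events occupies exactly the slots of one component.

Call any other short cycle *exceptional*. It descends, through merges, from a short cycle created by a nonmerging event. That event has two cuts within distance $K$ on one cycle, which has probability $O(K/N)$. So the number $F_{uv}$ of exceptional cycles has mean $O(1)$. Identifying adjacencies with slots, we have
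$$|Z_u\setminus S_u|\le K\sum_{v\text{ child of }u}\big(|Z_v\setminus S_v|+F_{uv}\big).$$
Hence $\mathbf E|Z_{\rm root}\setminus S_{\rm root}|=O(1)$. Markov's inequality finishes the proof. □

Let $Y$ be the list of leaf genomes, and let $\mu_Y$ be the law of the root genome given $Y$.

**Lemma 3.** *For every $\delta>0$ there are $L_0$ and $C$ such that, for all $L\ge L_0$, we can write*
$$\mu_Y=(1-\kappa_Y)\mu'_Y+\kappa_Y\mu''_Y,$$
*where $\mu'_Y,\mu''_Y$ are distributions, $\mu'_Y\le N^{4\delta N}\pi$, and $\mathbf E\kappa_Y\le C/N$.*

*Proof.* We may assume that $N$ is large. We begin with two counting bounds.

Consider the chain on all perfect matchings that makes the same cuts as ours, but rejoins the ends along a uniformly random alternating cycle. There are $2$ choices for two cuts and $8$ for three. So one step of our chain is at most $8$ times one step of this chain.

Started from $x$, the second chain is invariant under the $2^NN!$ permutations of extremities that preserve $x$. At most $2^NN^{c(x,y)}$ of these also preserve $y$. So it gives $y$ probability at most $N^{c(x,y)}/N!$. Summing over the Poisson number of steps,
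$$P_t(x,y)\le e^{(7t+1)N}N^{c(x,y)-N}. \tag{2}$$

Next, let $z$ be a partial matching, and let $j=N-|z|$. Adding pairs one at a time shows that the sum of $N^{c(x,y)}$ over perfect matchings $y\supseteq z$ is $N^{c(x,z)}\prod_{i<j}(N+2i)$. Therefore
$$N^{c(x,z)-|z|}\le\sum_{y\supseteq z}N^{c(x,y)-N}\le3^NN^{c(x,z)-|z|}. \tag{3}$$
Each $y$ has $2^N$ subsets, so $\sum_zN^{c(x,z)-|z|}\le6^N$. This also holds for partial $x$, by extending $x$.

Take $L_0$ from Lemma 2, and let $K\ge2^{L_0+1}/\delta$. Define the live sets $Z=(Z_v)$ on the top $L_0$ levels only. There are at most $N/K$ long cycles on an edge, so $c(X_u,Z_v)\le c(Z_u,Z_v)+N/K$. Sum out the genomes from the bottom up, using (2) and (3). For every root genome $x$,
$$\Pr[Z=z\mid x]\le W(z):=\prod_{uv}e^{CN}N^{N/K+c(z_u,z_v)-|z_v|}.$$
Call $z$ *small* if $|z_{\rm root}|\le\delta N$. There are at most $e^{CN}N^{\delta N}$ choices for such a $z_{\rm root}$. Summing again from the bottom up gives $\sum_{z\text{ small}}W(z)\le N^{3\delta N}$.

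The genomes at depth $L_0$ are part of $Z$, so $Y$ is independent of the root given $Z$. Hence
$$\Pr[X_{\rm root}=x,\ Y=y,\ Z\text{ small}]\le\pi(x)W'(y),$$
where $W'$ has total mass at most $N^{3\delta N}$. The values $y$ with $W'(y)>N^{3\delta N+1}\Pr[Y=y]$ have probability at most $1/N$. Set $\kappa_y=1$ for these, and for those with $\Pr[Z\text{ small}\mid y]<1/2$. For all other $y$, let $\mu_y'$ be the law of the root given $y$ and given that $Z$ is small. Lemma 2 bounds $\mathbf E\kappa_Y$. □

### 5.2 Proof of Theorem 2

Let $I_L=\mathbf E\,\mathrm{Ent}(\mu_Y)$ be the mutual information between the root and the leaves. Choose $\epsilon$ so that $\lambda=2e^{-(b-\epsilon)g}<1$. The two subtrees of the root are independent given the root. By reversibility,
$$I_{L+1}\le2\,\mathbf E\,\mathrm{Ent}(\mu_YP_g).$$
Apply Lemma 3 with $\delta$ small enough for Theorem 3. The function $\mathrm{Ent}$ is convex and at most $CN\log N$. Also $(1-\kappa_Y)\mathrm{Ent}(\mu_Y')\le\mathrm{Ent}(\mu_Y)+\log2$. It follows that
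$$I_{L+1}\le\lambda I_L+C\log N\qquad(L\ge L_0).$$
So $I_L\le C\log N$ for some $L=O(\log N)$.

Take a balanced tree with $n$ leaves, made of two complete binary trees joined by an edge. It has $k=n/2^L$ pendant subtrees of depth $L$. Fix their labeled topologies, and attach them to the rest of the tree in a uniformly random order. No topology has probability more than $2^k/k!$.

The leaf data of these subtrees are conditionally independent given their root genomes, and they depend on the order only through those genomes. So their information about the order is at most $kI_L$. By Fano's inequality, any method succeeds with probability at most
$$\frac{Ck\log N+\log2}{\log(k!/2^k)}.$$
If $N\le n^c$ and $c$ is small, then $k\ge\sqrt n$ and this is less than $1/2$. ∎

## 6 Estimating the Rate of Information Loss

In this section, we prove Theorem 3. Here $C$ does not depend on $\epsilon$, while $C_\epsilon$ may. Since $\mu P_t$ is positive for $t>0$, we consider only positive distributions.

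Let $X\sim\mu$, and let $X'$ be the result of one event of type $\tau$. Define
$$J_\tau(\mu)=\mathbf E\log\frac{\mu(X)}{\mu(X')}=\mathrm{KL}\big((X,X')\,\|\,(X',X)\big).$$
Let $J$ be the average of $J_\tau$, weighted by the probabilities of the types. Then $\frac d{dt}\mathrm{Ent}(\mu P_t)=-NJ(\mu P_t)$.

Let $A$ be a uniformly random set of $k$ adjacencies of $X$, and let $\mu^A$ be the law of $X$ given $A$. Gluing genes along $A$ makes $\mu^A$ a distribution on genomes with $m=N-k$ genes. Random cuts outside a random $A$ are uniformly random cuts. Therefore
$$\mathbf E J_\tau(\mu^A)=J_\tau(\mu),\qquad \mathbf E\,\mathrm{Ent}(\mu^A)\le\mathrm{Ent}(\mu), \tag{4}$$
provided $m$ is at least the number of cuts. The second statement is the chain rule.

### 6.1 One event

Let $\nu$ be a distribution on genomes with $m$ genes. For $r\le3$, let $\nu_r$ be the law of a random ordered $r$-tuple $e=(e_1,\dots,e_r)$ of distinct adjacencies of $X\sim\nu$. Let $u_r$ be uniform on all $r$-tuples of disjoint pairs of extremities. Put
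$$d_r=\mathrm{KL}(\nu_r\|u_r),\quad R=\frac{\nu_r}{u_r},\quad\rho=\frac{\nu_1}{u_1},\quad\Pi(e)=\prod_i\rho(e_i),\quad H_r=\mathbf E_{u_r}\big(\sqrt R-\sqrt\Pi\big)^2.$$
Note that $\rho\le2m$ and $R\le(2m)^r$. With $\varphi(y)=y\log y-y+1$, we have $d_r=\mathbf E_{u_r}\varphi(R)$.

Three adjacencies, or three genes, have $8$ possible signed circular orders. We call these *arrangements*. The *bias* $\beta$ is the $\chi^2$ divergence from uniform of the arrangement of $e$, given $e$, averaged over $e\sim\nu_3$.

The next two lemmas are proved in Appendices A.2 and A.3.

**Lemma 4.** *For $m\ge2$, we have $d_1\le\log\frac{2m-1}{2m-2}+CJ_{\rm inv}(\nu)$.*

**Lemma 5.** *For every $\xi>0$, we have $\beta\le\xi\big(J_{\rm inv}(\nu)+\mathrm{Ent}(\nu)/m\big)+C_\xi/m$.*

**Lemma 6.** *For large $m$, we have $H_r\le d_r-rd_1+C(d_1/m+1/m^2)$.*

*Proof.* Since $(\sqrt R-\sqrt\Pi)^2\le R\log(R/\Pi)-R+\Pi$,
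$$H_r\le d_r-rd_1+\frac{\nu_1^{\otimes r}(\text{disjoint})}{u_1^{\otimes r}(\text{disjoint})}-1.$$
Under $\nu_1$, each extremity is covered with probability $1/m$. By inclusion and exclusion,
$$\nu_1^{\otimes r}(\text{disjoint})=1-\binom r2\Big(\frac2m-\sum_e\nu_1(e)^2\Big)+O(m^{-2}).$$
The same holds for $u_1$. Finally, $(\rho-1)^2\le Cm\,\varphi(\rho)$, so $\sum_e\nu_1(e)^2\le C(1+md_1)/m^2$. □

The following lemma says that each cut destroys the information in one adjacency.

**Lemma 7.** *Let $\epsilon<1/20$, and let $m$ be large. If events of type $\tau$ make $r$ cuts, then*
$$J_\tau(\nu)\ge(r-C\epsilon)d_1-C_\epsilon\Big(\beta+\sqrt{H_r}+m^{1-\epsilon^2}H_r+\frac{d_1^2}{\log m}+\frac1m\Big).$$

*Proof.* Let $e$ and $e'$ be the cut and the created adjacencies, each in random order. Write $\langle\cdot\rangle$ for the uniform average over all pairs of $r$-tuples that form an alternating cycle. This average is symmetric in $e$ and $e'$. Set
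$$x=R(e),\qquad y=R(e'),\qquad z=\Pi(e').$$

The law of $(e,e')$ has density $xw$, where $0\le w\le8$ and $w$ averages to $1$ for each $e$. The rejoining depends on the genome only through the arrangement of $e$, and a uniform arrangement gives a uniform rejoining. By data processing,
$$\langle x(w-1)^2\rangle\le\beta.$$

Write $\bar x=(1-\epsilon)x+\epsilon$, and likewise $\bar y$ and $\bar z$. Exchanging $X$ and $X'$ exchanges $e$ and $e'$. So (1) with $F=\log(\bar x/\bar y)$, together with $\log s\le s-1$, gives
$$J_\tau\ge\langle x\log\bar x\rangle-\big(\langle xw\bar y/\bar x\rangle-1\big)-\langle xw\log\bar z\rangle-\langle xw\log(\bar y/\bar z)\rangle. \tag{5}$$
We bound the four terms in order. We use Young's inequality in the form
$$s(y-1)\le\epsilon\varphi(y)+C_\epsilon s^2\qquad(|s|\le7,\ y\ge0). \tag{6}$$

*Term 1.* By concavity, $\langle x\log\bar x\rangle\ge(1-\epsilon)d_r$.

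*Term 2.* We have
$$\langle xw\bar y/\bar x\rangle-1=\langle(x/\bar x)(\bar y-\bar x)\rangle+\langle s(y-1)\rangle,\qquad s=(1-\epsilon)(x/\bar x)(w-1).$$
By symmetry, the first average is $\frac12\langle(x/\bar x-y/\bar y)(\bar y-\bar x)\rangle\le0$. Also $|s|\le7$ and $s^2\le x(w-1)^2/\epsilon$. So this term is at most $\epsilon d_r+C_\epsilon\beta$.

*Term 3.* Let $\rho_i=\rho(e_i')$ and $v=\sum_i(\rho_i-1)\ge-3$. Then $z\le e^v$. The derivative of $\log((1-\epsilon)e^v+\epsilon)$ is within $C\epsilon\min(|v|,1)$ of $1-\epsilon$. Hence
$$\log\bar z\le(1-\epsilon)v+C\epsilon\min(v^2,|v|)\le(1-\epsilon)v+C\epsilon\sum_i\varphi(\rho_i).$$
Under the weight $x$, the pair $e_i'$ is uniform among the pairs not in $X$. Its law is therefore at most $(1+1/m)u_1$. This gives $\langle x(\rho_i-1)\rangle\le1/m$ and $\langle x\varphi(\rho_i)\rangle\le2d_1$. By (6),
$$\langle x(w-1)(\rho_i-1)\rangle\le2\epsilon d_1+C_\epsilon\beta.$$
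So this term is at most $C\epsilon d_1+C_\epsilon\beta+3/m$.

*Term 4.* Let $t=\max(1,\bar y/\bar z)$ and $\sigma=\sqrt t-1$. Then $\langle\sigma^2\rangle\le H_r/\epsilon$. The term is at most $8\langle x\log t\rangle$. There are three cases.

Case 1: $x\le e^{1/\epsilon}$. Here $x\log t\le C_\epsilon\sigma$, which contributes $C_\epsilon\sqrt{H_r}$.

Case 2: $e^{1/\epsilon}<x\le m^{1+\epsilon}$. If $t\le x^\epsilon$, then $x\log t\le\epsilon x\log x\le2\epsilon\varphi(x)$. Otherwise $\log t>1$, so $t\le7\sigma^2$, and
$$x\log t\le\epsilon x\log x+x^{1-\epsilon}t\le2\epsilon\varphi(x)+7m^{1-\epsilon^2}\sigma^2.$$
This case contributes at most $16\epsilon d_r+C_\epsilon m^{1-\epsilon^2}H_r$.

Case 3: $x>m^{1+\epsilon}$. Here $\log t\le C_\epsilon\log m$. Splitting according to whether $R>4\Pi$,
$$\nu_r(R>m^{1+\epsilon})\le4H_r+8\,\nu_1^{\otimes r}(\Pi>m^{1+\epsilon}/4).$$
Since $\rho\le2m$, the last event needs two factors of size at least $m^{\epsilon/3}$. Each factor is that large with probability at most $C_\epsilon d_1/\log m$, independently. This case contributes at most $C_\epsilon(H_r\log m+d_1^2/\log m)$.

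Insert these bounds in (5). The coefficient of $d_r$ is $1-18\epsilon>0$. Lemma 6 gives $d_r\ge rd_1-C(d_1/m+1/m^2)$, and the result follows. □

### 6.2 Proof of Theorem 3

The bound $\mu\le N^{\delta N}\pi$ is preserved by $P_t$. After renaming $\epsilon$, it is therefore enough to prove
$$NJ(\mu)\ge(b-C\epsilon)\mathrm{Ent}(\mu)-C_\epsilon\log N \tag{7}$$
for large $N$.

Reveal the adjacencies of $X\sim\mu$ in random order. Let $A_k$ be the first $k$, and let $\Delta_k=\mathbf E\,d_1(\mu^{A_k})$. By the chain rule, $\mathbf E\,d_r(\mu^{A_k})=\Delta_k+\dots+\Delta_{k+r-1}$, and
$$E:=\sum_k\Delta_k=\mathrm{Ent}(\mu)+\sum_{m=2}^N\log\frac{2m-1}{2m-2}. \tag{8}$$
Choose $k_0\in[(1-2\epsilon)N,(1-\epsilon)N]$ with $\Delta_{k_0}+\Delta_{k_0+1}\le C_\epsilon E/N$. By Lemma 4, (4), and $J\ge\alpha J_{\rm inv}$,
$$\sum_{k<k_0}\Delta_k\ge E-C\epsilon NJ-C\log N. \tag{9}$$

We apply Lemma 7 to $\mu^{A_k}$ for each $k<k_0$, so that $m\ge\epsilon N$. We then add the expected errors.

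*Dependence.* The differences $d_r-rd_1$ telescope. By Lemma 6,
$$\sum_k\mathbf EH_r\le2\Delta_{k_0}+\Delta_{k_0+1}+C_\epsilon(E+1)/N\le C_\epsilon(E+1)/N.$$
By Cauchy-Schwarz, $\sum_k\mathbf E\sqrt{H_r}\le C_\epsilon\sqrt{E+1}$.

*Bias.* By Lemma 5 and (4), $\sum_k\mathbf E\beta\le C_\epsilon\big(\xi(NJ+E)+C_\xi\big)$.

*The quadratic term.* For any $\nu$, list the $m$ adjacencies in random order. The Shannon entropy of the list is $\log(2^{m-1}(m-1)!\,m!)-\mathrm{Ent}(\nu)$. By subadditivity, it is at most $m(\log\binom{2m}2-d_1)$. So $d_1\le\mathrm{Ent}(\nu)/m+C$.

Except with probability $N^{-\delta N}$, the set $A_k$ is at least $N^{-\delta N}$ times as likely under $\mu$ as under $\pi$. In that case $\mathrm{Ent}(\mu^{A_k})\le2\delta N\log N$, so $d_1\le C_\epsilon\delta\log m$. Always $d_1\le\log2m$. Hence
$$\sum_k\mathbf E\,d_1^2/\log m\le C_\epsilon\delta E+1.$$

The mean number of cuts is $b$. Combining these estimates with (4) and (9),
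$$NJ\ge(b-C\epsilon)(E-C\epsilon NJ-C\log N)-C_\epsilon\Big(\xi(NJ+E)+(\delta+N^{-\epsilon^2})E+\sqrt{E+1}+C_\xi\Big).$$
Choose $\xi$ and $\delta$ small in terms of $\epsilon$. Since $C_\epsilon\sqrt{E+1}\le\epsilon E+C'_\epsilon$, this gives (7). ∎

**Corollary.** *For every $\alpha\in(0,1]$, the chain $P_t$ has cutoff in total variation at $t=(\log N)/b$. For inversions alone, this is $\frac12N\log N$ events.*

*Proof.* Start from any genome $x$, and run for a large constant time $t$. At most $\delta N$ cycles have more than $1/\delta$ adjacencies on each side. As in Lemma 2, all but $o(N)$ of the others are small components. So $c(x,X_t)\le2\delta N$ with probability $1-o(1)$. By (2), the law of $X_t$ given this event is at most $N^{3\delta N}\pi$.

By Theorem 3, its entropy $\mathrm{Ent}$ is $O(\log N)$ after a further time $(\log N)/(b-\epsilon)$. Lemma 4, (4) and (8) give $\mathrm{Ent}\le CNJ$ for every distribution. So the entropy is $o(1)$ after a further time $\sqrt{\log N}$, and Pinsker's inequality applies.

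Conversely, at time $(1-\epsilon)(\log N)/b$, about $N^\epsilon$ adjacencies are uncut, by Chebyshev's inequality. A uniform genome shares $O(1)$ adjacencies with $x$ on average. □

## 7 Learning Ancestral Adjacencies

In this section, we prove Theorem 1. Let $\theta=e^{-bg}>1/2$ and $p=2-1/\theta$. The iterates of $s\mapsto\theta(2s-s^2)$, started at $\theta p^2/4$, converge to $p$. Fix $\ell$ so that $\ell-1$ iterations give at least $0.9p$.

A *clade* is the part of $T$ on one side of an edge, rooted at the end of that edge. A *candidate* is any rooted binary tree on a subset of the leaves.

**Definition 3.** The *list* $\Lambda(A)$ of a leaf is its genome. If $A$ has children $A_1,A_2$, its list is the union of the sets $\Lambda(U_1)\cap\Lambda(U_2)$. Here $U_i$ ranges over the subtrees of $A_i$ rooted at depth at most $\ell$ in $A$.

Two lists *agree* at an extremity if it lies in a common pair. They *conflict* there if it lies in a pair of one list and in a different pair of the other. Candidates $A$ and $B$ *pass* if each of the following holds at $\gamma N$ or more extremities.

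1. $\Lambda(A)$ and $\Lambda(B)$ agree.
2. $\Lambda(A)$ and $\Lambda(B)$ conflict.
3. $\Lambda(A_1)$ conflicts with $\Lambda(A_2)\cap\Lambda(B)$.

Test 3 is made for both orders of the children of $A$, if it has any. It is also made with $A$ and $B$ exchanged.

Each lemma below uses $O(n^2)$ events of high probability. For $N\ge C\log n$, they hold together with high probability.

### 7.1 Recovered adjacencies

**Lemma 8.** *There is a $\gamma>0$ such that, with high probability, every two sibling or complementary clades pass.*

*Proof.* Call every slot *good* at a leaf. Call a slot good at a larger clade if, in each child branch, it runs uncut to a node where it is good. That node must be at depth $\ell$, or be a leaf at smaller depth. By induction, the adjacency in a good slot belongs to the list.

We claim that each clade has at least $p^2N/2$ good slots. The good sets at depth $\ell$ are independent of each other and of the events above them. Each is uniform given its size. So, inductively, they can be coupled to contain independent marks of density $p^2/4$. By the choice of $\ell$, a slot runs uncut to a mark or a leaf in both branches with probability at least $0.81p^2$. Lemma 1 proves the claim.

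Now take a slot that is good at both $A$ and $B$. If it is uncut between them, it gives an agreement. If it is cut exactly once, it gives a conflict. For Test 3, take a slot that is good at $A_1$, $A_2$ and $B$, is cut once on the edge above $A_1$, and is uncut between $A_2$ and $B$. Each of these patterns has probability at least a constant $2\gamma$. Lemma 1 applies again. □

### 7.2 Accidental adjacencies

**Lemma 9.** *There is an $\ell_1$ such that, with high probability, nodes more than $\ell_1$ edges apart share at most $\gamma N/4$ adjacencies.*

*Proof.* Run the process from $u$ to $v$. A shared adjacency is either uncut on the last $\ell_1$ edges, or is created there. The uncut fraction has mean at most $e^{-bf\ell_1}$ and is concentrated. Each event creates an adjacency of $X_u$ with conditional probability $O(1/N)$. So the number of such events is dominated by a Poisson variable of bounded mean. □

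The algorithm chooses its candidates adaptively. We therefore bound the errors of all possible choices at once. Let $\ell_2=2\ell\ell_1$, and name clades by their roots. For a clade $x$, define
$$\mathcal C_x=X_x\cup\bigcup_{y,z}(\mathcal C_y\cap\mathcal C_z),$$
where $y$ and $z$ are subclades in different child branches of $x$, at most $\ell_2$ edges apart.

**Lemma 10.** *For every $\eta>0$, the following holds with high probability. If $y,z$ are disjoint clades at most $\ell_2$ edges apart, and $v$ is on the path between their roots, then the pairs in $(\mathcal C_y\cap\mathcal C_z)\setminus X_v$ cover at most $2\eta N$ extremities.*

*Proof.* We may take $\eta=(k!)^{-1/2}$ for a large $k$. We construct sets $W_x$ of at most $\eta N$ slots which hold, at $x$, all extremities covered by $\mathcal C_x\setminus X_x$. The set $W_x$ depends only on the hypergraph inside the clade $x$, and the construction treats all slots alike. For a leaf it is empty.

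Given $y$ and $z$, consider the hypergraph of events on the path between them. Put one mark on each slot of $W_y$ and one on each slot of $W_z$. A *chain* is a hypergraph path whose events occur in order along the path in $T$. Call a slot *bad* if its ball of radius $3k$ contains a cycle, a chain of $k$ events, or two marks.

Let $\{a,a'\}\in(\mathcal C_y\cap\mathcal C_z)\setminus X_v$. Suppose that the slot of $a$ at $v$ is not bad. An extremity changes slots along a chain, so $a$ stays within distance $k$ of that slot. There are three cases.

- The pair is in neither $X_y$ nor $X_z$. Then the slots of $a$ at $y$ and at $z$ give two marks.
- It is in exactly one, say $X_y$. Then $a'$ stays within distance $2k$, and the two extremities occupy distinct marked slots at $z$.
- It is in both. Then $a$ and $a'$ follow paths with the same ends. The ball has no cycle, so the paths coincide. Hence the pair is in $X_v$.

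Each case is a contradiction. So it suffices to count bad slots.

The sets $W_y$ and $W_z$ are independent of each other and of the path, and are uniform given their sizes. We can therefore cover them by independent marks of density $2\eta$. Counting paths in the hypergraph shows that a slot is then bad with probability at most
$$C^k(1/k!+\eta^2)+o(1)=2C^k\eta^2+o(1),$$
where $C$ does not depend on $k$.

Let $M$ bound the number of pairs $y,z$ in the definition of $\mathcal C_x$. For large $k$, we have $3C^k\eta^2\le\eta/M$. By Lemma 1, there are at most $\eta N/M$ bad slots. Taking $W_x$ to be the union of the bad sets for these pairs completes the induction. □

### 7.3 The algorithm

We define *valid* candidates, and their *root paths* in $T$, recursively. A leaf is valid and is its own root path. The candidate $(A,B)$ is valid if the following hold.

- $A$ and $B$ are valid and have disjoint root paths.
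- The path joining these root paths has at most $\ell_1$ edges.
- It meets each of them at an interior node, unless that candidate is a leaf.

The joining path is the root path of $(A,B)$. By induction, a valid candidate has the topology that $T$ induces on its leaves.

**Lemma 11.** *With high probability, whenever two valid candidates $A$ and $B$ pass, $(A,B)$ is valid.*

*Proof.* Each proper subtree $U$ of a valid candidate is attached at a node $x$ of $T$ and lies in a clade rooted at $x$. By induction, $\Lambda(U)\subseteq\mathcal C_x$. So $\Lambda(A)$ lies in a union of at most $4^\ell$ sets of the kind in Lemma 10. Take $\eta$ small. Then for every $v$ on the root path of $A$, the pairs in $\Lambda(A)\setminus X_v$ cover fewer than $\gamma N/4$ extremities. The same holds for $B$ and for their children.

By Test 1, genomes on the two root paths share more than $\gamma N/4$ adjacencies. By Lemma 9, they are at most $\ell_1$ edges apart. If the root paths met, the lists would conflict at fewer than $\gamma N/2$ extremities. Test 2 excludes this.

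Suppose the joining path meets the root path of $A$ at an end $v$, where $A_1$ is attached. Let $u$ be the other end, and let $u'$ be the nearest node on the root path of $B$. Then $v$ lies between $u$ and $u'$. Every conflict in Test 3 involves a pair from one of
$$\Lambda(A_1)\setminus X_v,\quad\Lambda(A_2)\setminus X_u,\quad\Lambda(B)\setminus X_{u'},\quad(X_u\cap X_{u'})\setminus X_v.$$
Each set covers fewer than $\gamma N/4$ extremities, the last by Lemma 10. So Test 3 fails. □

The *signature* of $(A,B)$ consists of the least leaf in each child of $A$ and in each child of $B$. A leaf serves as both of its own children.

The algorithm keeps a pool of candidates, starting with the leaves. In each of $n$ rounds, it adds $(A,B)$ for every passing pair with disjoint leaf sets. For each signature, it then keeps one candidate with the most leaves. It outputs a candidate that contains all the leaves.

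**Proof of Theorem 1.** The pool has size $O(n^4)$, so the running time is polynomial. By Lemma 11, every candidate in it is valid.

Let $A^*,B^*$ be sibling or complementary clades. Let $(A,B)$ be valid with the same signature. Then $A$ is attached at the median of its two signature leaves and a signature leaf of $B$. This node is the root of $A^*$, so the leaves of $A$ lie in $A^*$. The same holds for $B$. Thus $(A^*,B^*)$ is the unique largest valid candidate with its signature, and it is never discarded.

By Lemma 8 and induction, the pool contains every clade of height $t$ after $t$ rounds. Hence a candidate containing all the leaves is found. It is valid, so it is $T$. ∎

## 8 Related Work

Adkins [Adk10] proves his logarithmic bound for a prescribed number of inversions on each edge. He separates recovered adjacencies from accidental ones, as we do in Section 7. We know of no earlier superlogarithmic lower bound on the number of genes at constant edge length.

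For independent characters, the change from logarithmic to polynomial data was established by Mossel [Mos03, Mos04] and by Daskalakis, Mossel and Roch [DMR06]. Our passage from root information to tree topology follows Mossel. Mossel and Steel [MS04] found the threshold $1/2$ for the random cluster model, and they discuss that model as an idealization of gene order [MS05].

Mossel, Roch and Sly [MRS11] approach the same threshold for large alphabets, using the diluted trees of [Mos01]. Our lists are a version of that estimator. Their lower bound also has two steps, first making the information small and then contracting it. It concerns independent copies of a fixed chain, whereas a genome is one sample of a chain that grows with $N$.

The comparison of cycles with random graph components is due to Berestycki and Durrett [BD06]. Berestycki [Ber11] extended it to hypergraphs. For inversions, $g_1=1/2$ is the point of their phase transition. The definition of live adjacencies is modeled on leaf removal for sparse linear systems.

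Durrett [Dur03] showed that unsigned inversions mix in order $N\log N$ steps. Morris [Mor09] studied inversions of bounded length by entropy methods. Proving entropy decay by conditioning is standard for the shuffle that swaps two cards [GQ03, Goe04], and Bristiel and Caputo [BC21] obtain sharp constants for uniform reshuffling of random subsets. The telescoping bound on $H_r$ is the pinning argument of [Mon08, RT12].

## Appendix A: Technical Lemmas

### A.1 Concentration of local properties

**Proof of Lemma 1.** Let $k$ be the radius. Call a slot *tame* if no slot within distance $k$ lies in more than $K$ events. For large $K$, the expected fraction of slots that are not tame is below $\xi/4$.

Adding one event or changing one mark changes the number of tame slots by at most $C(2K+1)^k$. The same holds for the number of tame slots with the property. The number of events is Poisson with mean $O(N)$, so it is concentrated. Condition on it, and apply Azuma's inequality to both counts. □

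### A.2 The information in one adjacency

**Proof of Lemma 4.** Choose a uniform extremity $a$. Reveal the gene of its partner, and then which end of that gene it is. By the chain rule,
$$d_1=\log\frac{2m-1}{2m-2}+d_{\rm gene}+d_{\rm end},$$
where the last two terms are mean divergences from uniform choices.

If an inversion cuts at $a$, the gene of the new partner is uniform among the other $m-1$ genes, whatever the genome. By data processing, $d_{\rm gene}\le J_{\rm inv}$.

Let $\partial(X,X')=(\sqrt{\nu(X)}-\sqrt{\nu(X')})^2$. A *flip* reverses one gene in place. Let $p$ and $q$ be the probabilities that $a$ is joined to the two ends of a given gene. Then
$$p\log\frac{2p}{p+q}+q\log\frac{2q}{p+q}\le2(\sqrt p-\sqrt q)^2.$$
Flipping that gene is a bijection between the two events. By the triangle inequality in $\ell^2$, we get $d_{\rm end}\le\frac1m\sum_{\rm flips}\partial$.

Squared Hellinger distance is at most relative entropy, so $\sum_{\rm inversions}\partial\le m^2J_{\rm inv}$. A flip is an inversion, which settles $m\le3$.

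For $m\ge4$, we compare along paths. A *move* removes a gene, reverses it, and inserts it in another gap. A move is a product of two inversions, each with a cut next to that gene. Each inversion occurs in $O(1)$ moves. So $\sum_{\rm moves}\partial\le Cm^2J_{\rm inv}$.

A flip is a product of three moves in $(m-2)(m-3)$ ways, by passing through two other gaps. Each move occurs in $O(m)$ of these products. So $\sum_{\rm flips}\partial\le CmJ_{\rm inv}$, as required. □

### A.3 The bias of arrangements

We first treat triples of genes. For such a triple $e$, let $1+h_e$ be the density of its arrangement $\omega_e$ with respect to the uniform law. Put $S(\nu)=\sum_e\|h_e\|_2^2$. Then $S=\mathbf E_\nu F$, where $F=\sum_eh_e(\omega_e)$.

**Lemma 12.** *For large $m$, the following are true.*

1. $S\le Cm\,(\mathrm{Ent}(\nu)+\log m)^2$.
2. $S\le Cm^3\sqrt{(J_{\rm inv}(\nu)+1)/\log\log m}$.

*Proof.* We start with (1). Give gene $i$ a coordinate $\zeta_i$, consisting of a sign and one of $m^2$ positions on a circle. Let $U$ be the uniform product measure. With probability at least $1/2$ there are no ties, and then the coordinates define a uniform genome. So $\nu$ lifts to a law $\tilde\nu$ with
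$$D:=\mathrm{KL}(\tilde\nu\|U)\le\mathrm{Ent}(\nu)+\log2.$$
Set $h_e=0$ when $e$ contains a tie. Under $U$, each $h_e$ has mean zero given any one coordinate.

Define
$$\Phi_j(u)=\sum_{e\ni j}\mathbf E_U[h_e\mid\zeta_1,\dots,\zeta_{j-1},\ \zeta_j=u].$$
Let $t_j$ be the total variation distance from uniform of $\zeta_j$ under $\tilde\nu$, given the earlier coordinates. Revealing the coordinates in order gives
$$S\le2\sum_j\mathbf E_{\tilde\nu}\big[t_j\max_u|\Phi_j(u)|\big].$$
By Pinsker's inequality and the chain rule, $\sum_j\mathbf E_{\tilde\nu}t_j^2\le D$.

Let $a_{ij}=\sum_{e\ni i,j}\|h_e\|_\infty$ and $\sigma_j^2=\sum_{i\ne j}a_{ij}^2$. By Cauchy-Schwarz, $\sum_j\sigma_j^2\le CmS$. Under $U$, the function $\Phi_j(u)$ has mean zero, and changing $\zeta_i$ changes it by at most $2a_{ij}$. There are $2m^2$ values of $u$. By Azuma's inequality,
$$\mathbf E_U\exp\big(\max_u\Phi_j(u)^2/(C\sigma_j^2)\big)\le4m^2.$$
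Inequality (1) of Section 3 now gives $\mathbf E_{\tilde\nu}\max_u\Phi_j(u)^2\le C\sigma_j^2(D+\log m)$. By Cauchy-Schwarz, $S\le C(D+\log m)\sqrt{mS}$, which proves the first part.

We turn to (2). Read the genome in a random direction, and let $s_i$ be the sign of gene $i$. Let $o=\pm1$ be the cyclic orientation of $e=\{i,j,l\}$. For fixed $o$, the eight sign patterns give the eight arrangements. So $h_e$ is a combination, with bounded coefficients, of monomials in $s_i,s_j,s_l,o$, each containing a sign.

In each monomial, select a gene $i$ whose sign occurs. Group the terms by $j$, $l$ and the form of the monomial. As $i$ varies, $o$ is constant on each of two arcs. Hence
$$S\le Cm^2\max_{\psi\in[-1,1]^m}\mathbf E\max_{\text{arcs }I}\Big|\sum_{i\in I}\psi_is_i\Big|. \tag{10}$$

Fix $\psi$. At a random adjacency, let $V^-$ and $V^+$ be the averages of $\psi_is_i$ over the $k$ genes on its left and right. Let $Q(k)=\mathbf E(V^-)^2$. The statistic $\Theta=(V^--V^+)^2\in[0,4]$ does not depend on the reading direction, and
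$$\mathbf E\Theta=4\big(Q(k)-Q(2k)\big).$$
These differences telescope. So some power of two $k\le\sqrt m$ has $\mathbf E\Theta\le C/\log m$.

Now apply a random inversion, and let $\Theta'$ be the same statistic at a random one of the two new adjacencies. Suppose the cuts $i,j$ are at least $k$ apart. Then $\Theta'$ equals $(V_i^-+V_j^-)^2$ or $(V_i^++V_j^+)^2$. Given the genome, the cuts are independent up to an event of probability $O(k/m)$. Hence $\mathbf E\Theta'\ge2Q(k)-Ck/m$.

Exchanging $X$ and $X'$ exchanges cut and new adjacencies. So $\mathrm{KL}(\Theta'\|\Theta)\le J_{\rm inv}$. With $\lambda=\frac14\log\log m$, inequality (1) gives
$$\lambda\,\mathbf E\Theta'\le J_{\rm inv}+e^{4\lambda}\,\mathbf E\Theta\le J_{\rm inv}+C.$$
Thus $Q(k)\le C(J_{\rm inv}+1)/\log\log m$.

Every arc sum has absolute value at most $\sum_i|V_i^-|+2k$. So the expectation in (10) is at most $m\sqrt{Q(k)}+2\sqrt m$. This proves the second part. □

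**Proof of Lemma 5.** Use the first part of Lemma 12 when $\mathrm{Ent}(\nu)/m$ is below a small constant depending on $\xi$. Otherwise use the second part. For all $m\ge3$, we obtain
$$S(\nu)\le\xi\big(m^3J_{\rm inv}(\nu)+m^2\,\mathrm{Ent}(\nu)\big)+C_\xi m^2. \tag{11}$$
The last term absorbs bounded values of $m$.

We now pass from genes to adjacencies. For an ordered triple $e$ of adjacencies, let $1+h_e$ be the density of its arrangement given $e$. Then
$$\beta=\mathbf E\big[2h_e(\omega_e)-\|h_e\|_2^2\big].$$
Under any other law for $\omega_e$, the mean of the bracket is at most the $\chi^2$ divergence of that law from uniform.

Let $A$ contain each adjacency of $X$ independently with probability $1/2$. Call a member of $A$ *isolated* if it shares no gene with another member. Isolated adjacencies lie in distinct genes of $\nu^A$, and they have the same arrangement as those genes.

All but $O(m^2)$ triples in $X$ have pairwise distances at least three. Each such triple is isolated with probability exactly $8^{-3}$. Therefore
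$$8^{-3}m^3\beta-Cm^2\le\mathbf E\sum_{e\text{ isolated}}\big[2h_e(\omega_e)-\|h_e\|_2^2\big]\le6\,\mathbf E\,S(\nu^A).$$
Apply (11) to $\nu^A$, which has at most $m$ genes. Then use (4), and rename $\xi$. □
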